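# Minimax Linear Smoothing of a Whole Time Series under Lipschitz Type Conditions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $Y_t=f(t)+U_t$, $t=1,\dots,T$, where the errors are uncorrelated with mean 0 and variance $\sigma^2$, and $|\Delta^{h+1}f|\le c\sigma$. Takeuchi proposed to smooth such a series by using at each $t$ the linear estimator which is minimax at that $t$. We ask whether another linear smoother does better when the mean square error is averaged over the series before the supremum over $f$ is taken.

In the limit $T\to\infty$ no improvement is possible if $h=1$ and $c^2\ge2$, and an improvement is possible in every other case. For $h=0$ and $c^2\ge 8/\pi-2$, the limiting minimax error of linear smoothers is

$$\sigma^2\Big(1-\frac{16}{\pi^2(c^2+2)}\Big).$$

For $h=0$ this is precisely the range in which the ellipsoid bound of Pinsker and Speckman is attained. In this range we also determine the loss of pointwise accuracy which the improvement entails. For $h=0$ and $c^2\ge2$ the minimax linear smoother is obtained for every finite $T$, both ends included.

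## §0. Introduction.

A smoothed series is usually looked at as a whole. If each of its values is protected separately against the worst regression function, the protection may be excessive, because a function which is worst at one point need not be worst at the next. The purpose of this paper is to find when this happens and how much can be recovered.

We use the model of Takeuchi [15, §4], with $\sigma=1$:

$$Y_t=f(t)+U_t,\qquad E(U_t)=0,\qquad E(U_tU_{t'})=\delta_{tt'},\qquad |\Delta^{r}f|\le c .$$

Here $\Delta f(t)=f(t+1)-f(t)$, $r=h+1$, $c>0$ and $T>r$. For a linear smoother $\hat f=AY$ put

$$e_t(A)=\sup_f E(\hat f(t)-f(t))^2,\qquad R(A)=\sup_f\frac1T\sum_{t=1}^T E(\hat f(t)-f(t))^2 ,$$

and let $R_T=\inf_A R(A)$. Takeuchi's proposal is the smoother $A^\circ$ which minimizes every $e_t$. We call it the pointwise minimax smoother. For $h=0$ he showed that its weights are triangular. For $h\ge1$ we work from the definition and do not use his formulas.

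The pointwise problem has since been developed by Sacks and Ylvisaker [12] and Donoho [3]. Its continuous version with $h=1$ was solved by Zhao [17] and Gao [6].

For the average error, the exact solutions of Pinsker [11] and Speckman [14] concern ellipsoids. They apply here if only the mean square of $\Delta^rf$ is bounded by $c^2$, and so give an upper bound $P$ for $\rho=\lim R_T$. Juditsky and Nemirovski [7] give a semidefinite upper bound for a large family of parameter sets. By a theorem of Nesterov [9], that relaxation determines our $R_T$ within a factor $\pi/2$. I know of no earlier evaluation of $\rho$.

We remove this factor in the following cases, by constructing least favourable distributions.

- For $h=0$, $\rho=P$ if and only if $c^2\ge8/\pi-2$ (Theorem 1). If $c^2\ge2$, the semidefinite bound is exact for every $T$ (Theorem 2).
- For $h=1$, $\rho=P$ if and only if $c^2\ge2$. For $h\ge3$ equality never holds (Theorem 4).

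From this we deduce that, among all $h$ and $c$, the smoother $A^\circ$ attains $\rho$ only when $h=1$ and $c^2\ge2$ (Theorem 5). Theorem 3 gives the pointwise cost of approaching $\rho$ in the range of Theorem 1. Conflicts between global and local risks were studied, at the level of rates of convergence, by Cai, Low and Zhao [2]. Theorem 6 is an analogue for extrapolation.

Only linear procedures and equally spaced data are considered. We do not evaluate $\rho$ when $\rho<P$. For $h=2$ we leave undecided whether $\rho=P$ on one bounded interval of $c$, but Theorem 5 does not depend on this.

## §1. Reduction to Stationary Sequences of Signs.

An estimator of $f(t)$ with bounded risk must reproduce polynomials of degree $h$. It therefore has the form

$$\hat f(t)=Y_t-\sum_j b_j\,\Delta^rY_{t+j}.\tag{1.1}$$

For $0<\theta<2\pi$ write

$$s=2\sin(\theta/2),\qquad B=\sum b_je^{ij\theta},\qquad \beta=(ie^{i\theta/2})^rB,\qquad \langle\varphi\rangle=\frac1{2\pi}\int_0^{2\pi}\varphi\,d\theta .$$

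The variance of (1.1) is $\langle|1-s^r\beta|^2\rangle$, and its greatest bias is $c\sum|b_j|$. Hence $e_t(A)\ge e$ for all $A$, $t$ and $T$, where

$$e=\inf_B\Big\{\langle|1-s^r\beta|^2\rangle+c^2\Big(\sum|b_j|\Big)^2\Big\}.$$

Here and below $B$ runs over trigonometric polynomials with real coefficients.

For a symmetric probability measure $\mu$ on the circle, define

$$L(B,\mu)=\langle|1-s^r\beta|^2\rangle+c^2\int|B|^2d\mu,\qquad J(\mu)=\inf_BL(B,\mu).$$

Let $\mathcal U$ be the set of those $\mu$ for which $\int e^{ik\theta}d\mu=E(g_0g_k)$ for some strictly stationary sequence $g$ with values $\pm1$. These are the unit covariances of McMillan [8] and Shepp [13]. The set $\mathcal U$ is convex and weakly compact, being a continuous affine image of the set of stationary laws. Densities are always taken with respect to $d\theta/2\pi$.

Our first step follows the usual duality with least favourable second moments; see Pilz [10] and Vastola and Poor [16].

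**(1)** *The limit $\rho=\lim R_T$ exists and equals $\max_{\mathcal U}J$. Moreover $R_T\ge\rho$ for every $T$.*

*Proof.* The maximum exists because $J$ is upper semicontinuous. Given $\mu\in\mathcal U$, take a random $f$ with $\Delta^rf=cg$. The mean square error of (1.1), averaged over $f$, is $L(B,\mu)\ge J(\mu)$. Thus $R_T\ge\max_{\mathcal U}J$.

Conversely fix $B$. Use (1.1) wherever it is defined, and use $Y_t$ at the boundedly many other points. The sum of squared biases is convex in $\Delta^rf$, so it is greatest when $\Delta^rf=cg$ for some vector of signs $g$. Extend $g$ to a sequence of signs of period $T$, and shift it uniformly at random. This gives $\mu\in\mathcal U$ for which the average squared bias is at most $c^2\int|B|^2d\mu$. Hence

$$\limsup R_T\le\inf_B\max_{\mathcal U}L(B,\mu).$$

The function $L$ is convex in $B$, and is affine and continuous in $\mu$ on a compact convex set. By the minimax theorem [5] the right side equals $\max_{\mathcal U}J$. Q.E.D.

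Define $\kappa>0$, a probability density $S^*$ and the Pinsker–Speckman value $P$ by

$$\langle s^r(\kappa-s^r)_+\rangle=c^2,\qquad c^2S^*=s^r(\kappa-s^r)_+,\qquad P=\langle(1-s^r/\kappa)_+\rangle .$$

It follows that

$$P=\langle(1-s^r/\kappa)_+^2\rangle+c^2/\kappa^2.\tag{1.2}$$

**(2)** *We have $\rho\le P\le e$, and $\rho=P$ if and only if $S^*\in\mathcal U$.*

*Proof.* Let $S$ be the density of the absolutely continuous part of $\mu$. Minimizing the integrand of $L$ at each $\theta$ shows that

$$J(\mu)\ge\Big\langle\frac{c^2S}{c^2S+s^{2r}}\Big\rangle .$$

The minimizing function is $(e^{-i\theta}-1)^r/(s^{2r}+c^2S)$, put equal to zero on a symmetric null set carrying the singular part. It belongs to $L^2(\nu)$, where $\nu=s^{2r}d\theta/2\pi+c^2\mu$, and it takes conjugate values at $\pm\theta$. So it is a limit in $L^2(\nu)$ of admissible $B$. Since $L(\cdot,\mu)$ is continuous on that space, the inequality is an equality.

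For $x\ge0$ and $y>0$, strict concavity in $x$ gives

$$\frac{x}{x+y^2}\le(1-y/\kappa)_+^2+\frac{x}{\kappa^2},$$

with equality exactly when $x=y(\kappa-y)_+$. By (1.2), $J(\mu)\le P$, with equality exactly when $\mu$ has density $S^*$. Now apply (1). Finally $P=J(S^*)\le e$, because $|B|\le\sum|b_j|$. Q.E.D.

When $\kappa\ge2^r$, completing the square gives an identity which we shall use twice:

$$L(B,S^*)=P+\kappa\,\langle s^r|\beta-1/\kappa|^2\rangle.\tag{1.3}$$

**(3)** *If $\kappa<2^r$, then $\rho<P$.*

*Proof.* Borichev, Sodin and Weiss [1, Theorem 3] proved that a finitely valued stationary sequence is periodic if the support of its spectral measure is not the whole circle. Its spectral measure is then atomic. But $S^*$ is a density which vanishes near $\pi$, so $S^*\notin\mathcal U$. Q.E.D.

**(4)** *For every integer $a\ge1$, the set $\mathcal U$ contains the densities*

$$1,\qquad 1\pm\cos a\theta,\qquad(1+\cos\theta)(1-\cos2a\theta).$$

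*Hence it contains every probability density which is a countable nonnegative combination of them.*

*Proof.* Independent fair signs give the density 1. For the next density, cut the integers into blocks of length $2a$, with a uniformly random origin. Fill the blocks independently with $(\xi,\pm\xi)$, where $\xi$ consists of $a$ independent fair signs. The density is $|1\pm e^{ia\theta}|^2/2$.

For the last, use blocks $(\eta,-\eta)$ of length $4a$, with $\eta=(\xi_1,\xi_1,\dots,\xi_a,\xi_a)$. The density is $|1+e^{i\theta}|^2|1-e^{2ia\theta}|^2/4$. Q.E.D.

## §2. Minimax Smoother under the First Order Condition.

Throughout this section $h=0$. We first consider a long series.

Since $\langle s\rangle=4/\pi$ and $\langle s^2\rangle=2$, we have $\kappa\ge2$ exactly when $c^2\ge8/\pi-2$. In that case

$$\kappa=\frac\pi4(c^2+2),\qquad c^2S^*=(\kappa-2)s+s(2-s).\tag{2.1}$$

We shall show that both terms are combinations of the kind described in (4).

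Put $w(k)=1/(4k^2-1)$. The Fourier series of $s$ is

$$s=\frac8\pi\sum_{k\ge1}w(k)(1-\cos k\theta),\tag{2.2}$$

which settles the first term. The second term vanishes at $\pi$ as well as at 0, and needs the blocks of length $4a$. Define positive numbers

$$p_a=\int_0^1\frac{x^{4a}(1-x^2)}{1+x^4}\,dx,\qquad q_a=\int_0^1\frac{x^{4a-2}(1-x^2)^3}{2(1+x^4)}\,dx .$$

From $w(k)=\frac12\int_0^1x^{2k-2}(1-x^2)\,dx$ we get

$$p_a+q_a=w(2a),\qquad p_a+p_{a+1}=2w(2a+1).$$

We claim that

$$s(2-s)=\frac{16}\pi\sum_{a\ge1}\{p_a(1+\cos\theta)+q_a\}(1-\cos2a\theta).\tag{2.3}$$

For $k\ge2$, the coefficient of $\cos k\theta$ is $-16w(k)/\pi$ on both sides. The difference of the two sides is therefore of the form $\alpha+\alpha'\cos\theta$. It vanishes at 0 and at $\pi$, so it is zero. Thus $S^*\in\mathcal U$, and $\rho=P=1-4/(\pi\kappa)$.

Let $D$ be the $(T-1)\times T$ matrix of first differences. The value $\rho$ is nearly attained by the smoother of Speckman's type

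$$A=I-\kappa^{-1}(D'D)^{1/2}.\tag{2.4}$$

Its total squared bias is $\|Df\|^2/\kappa^2\le Tc^2/\kappa^2$. The eigenvalues of $(D'D)^{1/2}$ are $2\sin(\pi j/2T)$, $0\le j<T$. For any $\kappa\ge2$, comparison of a monotone sum with an integral therefore bounds the total variance by $1+T\langle(1-s/\kappa)^2\rangle$. With (1.2), (1) and (3), we have proved the following.

**Theorem 1.** *Let $h=0$. If $c^2\ge8/\pi-2$, then for every $T\ge2$,*

$$\rho=P=1-\frac{16}{\pi^2(c^2+2)},\qquad\rho\le R_T\le\rho+\frac1T .$$

*If $c^2<8/\pi-2$, then $\rho<P$.*

Next we treat a fixed length $T$ exactly. Put $G=DD'$, the matrix with 2 on the diagonal and $-1$ beside it. Let $\Gamma$ minimize $\operatorname{tr}(G\Gamma^{-1})$ among positive definite matrices with unit diagonal. This function is strictly convex and tends to infinity at the boundary, so $\Gamma$ exists and is unique. It does not depend on $c$. Differentiating in the off-diagonal entries gives

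$$\Gamma\Lambda\Gamma=G,\qquad\Lambda=\operatorname{diag}(\lambda_i),\quad\lambda_i>0.\tag{2.5}$$

Put $u=c^2+2$ and $\Sigma=u\Gamma-G$. The diagonal entries of $\Sigma$ are $c^2$. We shall represent $\Sigma$ by a random pairing of the differences.

**(5)** *If $c^2\ge2$, then $\Sigma$ has nonpositive off-diagonal entries and nonnegative row sums.*

*Proof.* For large $\alpha$ we can write $\Lambda^{1/2}G\Lambda^{1/2}=\alpha(I-Q)$, where $Q$ has nonnegative entries and norm less than 1. By (2.5), the positive square root of this matrix is $\Lambda^{1/2}\Gamma\Lambda^{1/2}$. In the binomial series for $(I-Q)^{1/2}$ all coefficients after the first are negative. Hence $\Gamma=I-N$, where $N$ has nonnegative entries and zero diagonal.

The diagonal of (2.5) gives $\lambda_i\le2$. Its entry $(i,i+1)$ gives

$$N_{i,i+1}(\lambda_i+\lambda_{i+1})=1+\sum_kN_{ik}\lambda_kN_{k,i+1}\ge1 .$$

So $N_{i,i+1}\ge1/4$. Since $u\ge4$, the first assertion follows.

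The spectral radius of $N$ is its largest eigenvalue, which is less than 1. Thus $\Gamma^{-1}=I+N+N^2+\cdots$. Also $G\mathbf 1\ge0$, where $\mathbf 1$ is the vector of ones. Therefore, entry by entry,

$$\Gamma\mathbf 1=\Lambda^{-1}\Gamma^{-1}G\mathbf 1\ge\tfrac12G\mathbf 1,$$

and $\Sigma\mathbf 1\ge0$. Q.E.D.

**(6)** *If $c^2\ge2$ and $v$ is the indicator vector of a set $V$ with $|V|\ge2$, then $v'\Sigma v\ge c^2$.*

*Proof.* Let $\Theta$ be the Toeplitz matrix of order $T-1$ with symbol $s$. The symbol of $G$ is $s^2$, so Bessel's inequality gives $\Theta^2\preceq G$ in the order of quadratic forms. By (2.5), $G\preceq2\Gamma^2$. The square root preserves this order, so $\Gamma\succeq\Theta/\sqrt2$.

Extend $v$ by zero and put $n_d=\sum_i(v_{i+d}-v_i)^2$. By (2.2),

$$v'\Gamma v\ge\frac4{\pi\sqrt2}\sum_{d\ge1}w(d)n_d\ge0.9\sum_{d\ge1}w(d)n_d .$$

Here $w(1)=1/3$ and $\sum_{d\ge2}w(d)=1/6$. Let $V$ consist of $k$ maximal runs of consecutive integers. Then $v'Gv=n_1=2k$, and

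$$v'\Sigma v-c^2=u(v'\Gamma v-1)-2(k-1).$$

If $k=1$, then $n_d\ge4$ for $d\ge2$. So $v'\Gamma v\ge1.2$, and the right side is positive.

If $k\ge2$, we use $n_d\ge2$ to get $v'\Gamma v\ge0.6k+0.3$. The right side is then at least $4(0.6k-0.7)-2(k-1)=0.4(k-2)\ge0$. Q.E.D.

**Theorem 2.** *Let $h=0$, $c^2\ge2$ and $T\ge2$. The unique linear smoother minimizing $R(A)$, and its risk, are*

$$A^*=I-\frac{D'\Gamma^{-1}D}{c^2+2},\qquad R_T=1-\frac{\operatorname{tr}(G\Gamma^{-1})}{T(c^2+2)} .$$

*Proof.* Put $x_{ij}=-\Sigma_{ij}/c^2$ for $i\ne j$. By (5) and (6),

$$x_{ij}\ge0,\qquad\sum_{j\ne i}x_{ij}\le1,\qquad\sum_{i<j,\ i,j\in V}x_{ij}\le\frac{|V|-1}2\quad\text{for }|V|\text{ odd}.$$

By Edmonds' theorem [4], these inequalities describe the convex hull of the matchings of a complete graph. So there is a random matching which contains $\{i,j\}$ with probability $x_{ij}$. Give opposite fair signs to the two members of each pair, and a fair sign to each unmatched index, independently for different pairs and indices. The resulting vector $g$ satisfies $c^2E(gg')=\Sigma$.

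Take $Df=cg$. A smoother of finite risk has the form $I-WD$, and its expected total squared error is

$$T-2\operatorname{tr}(WD)+\operatorname{tr}W(G+\Sigma)W'
=T-\frac{\operatorname{tr}(G\Gamma^{-1})}u+u\operatorname{tr}(W-W^*)\Gamma(W-W^*)',$$

where $W^*=D'\Gamma^{-1}/u$. This gives the lower bound, with strict inequality unless $W=W^*$.

For $W^*$, the total squared bias at any $f$ is $u^{-2}\sum\lambda_i(\Delta f(i))^2$, by (2.5). It is greatest whenever all $|\Delta f(i)|=c$, as is the case for our random $f$. So the lower bound is attained. Q.E.D.

The smoother (2.4) corresponds to the moving average with transfer function $1-s/\kappa$. By (2.2) its weights are

$$a_0=\rho,\qquad a_{\pm k}=\frac{1-\rho}{4k^2-1}\quad(k\ge1).$$

Since $\sum|k|a_k=\infty$, its bias at a single point is unbounded. Every nearly minimax smoother shares this defect, to the following extent.

**Theorem 3.** *Let $h=0$, $c^2\ge8/\pi-2$ and $0<\varepsilon<1$. Put $\gamma=4c/(\pi^2(c^2+2))$. There is an absolute constant $C$ for which the following hold.*

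*(a) For any $T$, if $R(A)\le\rho+\varepsilon$, then $e_t(A)^{1/2}\ge\gamma\log(1/\varepsilon)-C$ for at least half of the points $t$.*

*(b) For all sufficiently large $T$, some $A$ has $R(A)\le\rho+\varepsilon$ and $e_t(A)^{1/2}\le\gamma\log(1/\varepsilon)+C$ for every $t$.*

*Proof.* Note that $\gamma=c/(\pi\kappa)$, and that $\gamma$ and $c/\sqrt\kappa$ are bounded.

(a) Use the random $f$ corresponding to $S^*$. By (1.3) and Markov's inequality, at least half of the rows of $A$ satisfy $\kappa\langle s|\beta-1/\kappa|^2\rangle\le2\varepsilon$. Fix such a row. Put $m=\lceil\varepsilon^{-1/2}\rceil$ and

$$\psi=\sum_{j=0}^{m-1}\sin(j+\tfrac12)\theta=\frac{\sin^2(m\theta/2)}{\sin(\theta/2)} .$$

Then

$$\langle\psi\rangle=\frac1\pi\sum_{j=0}^{m-1}\frac1{j+1/2}\ge\frac{\log m}\pi,\qquad
\Big\langle\frac{\psi^2}s\Big\rangle\le\frac m2\Big\langle\frac{\sin^2(m\theta/2)}{\sin^2(\theta/2)}\Big\rangle=\frac{m^2}2 .$$

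We have $\operatorname{Re}\beta=-\sum b_j\sin(j+\frac12)\theta$. These sines, for $j\ge0$, are orthogonal with mean square $1/2$. By this and the Schwarz inequality,

$$\frac12\sum|b_j|\ge\langle\psi\operatorname{Re}\beta\rangle\ge\frac{\log m}{\pi\kappa}-m\sqrt{\varepsilon/\kappa}.$$

So the greatest bias is at least $\gamma\log(1/\varepsilon)-4c/\sqrt\kappa$.

(b) Now put $m=\lceil2\varepsilon^{-1/2}\rceil$. The Fejér–Korovkin kernel of degree $2m-1$ is an even nonnegative trigonometric polynomial whose Fourier coefficients satisfy $\omega_0=1$ and $\omega_1=\cos(\pi/(2m+1))$. Convolve it with $\kappa^{-1}\operatorname{sgn}\sin x$, and set $x=\theta/2$. We obtain

$$\beta=\frac4{\pi\kappa}\sum_{j=0}^{m-1}\frac{\omega_{2j+1}}{2j+1}\sin(j+\tfrac12)\theta,\qquad|\beta|\le1/\kappa .$$

This is an estimator (1.1), with $b_{-j-1}=-b_j=2\omega_{2j+1}/(\pi\kappa(2j+1))$. Its variance exceeds $\langle(1-s/\kappa)^2\rangle$ by at most

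$$2\langle s(1/\kappa-\beta)\rangle=\frac{8(1-\omega_1)}{\pi\kappa}\le\frac2{m^2}\le\frac\varepsilon2 .$$

Use it wherever it is defined, and use $Y_t$ at the other $2m$ points. By Parseval's identity the average squared bias is at most $c^2/\kappa^2$. So (1.2) gives $R(A)\le\rho+\varepsilon/2+2m/T$.

At every point the variance is at most 2. Since $|\omega_l|\le1$, the bias is at most $4\gamma\sum_{j<m}(2j+1)^{-1}\le\gamma(4+2\log m)$. This proves the assertion. Q.E.D.

In particular, taking $\varepsilon=1/T$ shows that an exactly minimax smoother has $e_t^{1/2}\ge\gamma\log T-C$ at half of the points or more.

## §3. Minimax Smoother under Higher Order Conditions.

Let first $h=1$. Since $\langle s^2\rangle=2$ and $\langle s^4\rangle=6$, we have $\kappa\ge4$ exactly when $c^2\ge2$. Then $\kappa=(c^2+6)/2$, and

$$c^2S^*=2(\kappa-4)(1-\cos\theta)+2(1-\cos2\theta).$$

By (4) and (2), $\rho=P=1-2/\kappa$.

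On the other hand, $Y_t+a(Y_{t-1}-2Y_t+Y_{t+1})$ has greatest mean square error $1-4a+(c^2+6)a^2$. At $a=1/\kappa$ this equals $\rho$. Hence $e=\rho$, and for $1<t<T$ the pointwise minimax estimator is

$$\hat f(t)=\frac{2Y_{t-1}+(c^2+2)Y_t+2Y_{t+1}}{c^2+6}.\tag{3.1}$$

For larger $h$ a parity condition intervenes.

**(7)** *Suppose that $r\ge3$, $\kappa\ge2^r$ and $S^*\in\mathcal U$. Then $r=3$ and $\kappa\le3\pi$.*

*Proof.* A sum of an odd number $n$ of signs is never zero. Hence

$$1\le E(g_1+\dots+g_n)^2=2\langle(1-\cos n\theta)S^*/s^2\rangle .$$

The Riemann–Lebesgue lemma gives $\langle S^*\rangle\le2\langle S^*/s^2\rangle$.

Put $M_p=\langle(s/2)^p\rangle$ and $\phi(p)=M_p(p-2)/(p-1)$. From $M_{p+2}=M_p(p+1)/(p+2)$ we have $\langle s^p-2s^{p-2}\rangle=2^{p-1}\phi(p)$. So the inequality above reads

$$\kappa\,\phi(r)\le2^r\phi(2r).\tag{3.2}$$

For integers $p\ge5$, the inequality $M_{p+1}^2\le M_pM_{p+2}$ gives

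$$\frac{\phi(p)^2}{\phi(p+1)^2}\ge\Big(1-\frac2{(p-1)^2}\Big)\frac{p+2}{p+1}>1 .$$

Also $\phi(4)=\phi(6)=1/4$. Thus $\phi(r)>\phi(2r)$ for every $r\ge4$, which contradicts (3.2). For $r=3$ we have $\phi(3)=2/(3\pi)$, and (3.2) says that $\kappa\le3\pi$. Q.E.D.

When $r=3$ and $\kappa\ge8$, we have $c^2=32\kappa/(3\pi)-20$. Together with (2) and (3), this establishes the next theorem.

**Theorem 4.** *For $h=1$, $\rho=P$ if and only if $c^2\ge2$, and then*

$$\rho=e=\frac{c^2+2}{c^2+6}.$$

*For $h=2$, $\rho<P$ whenever $c^2$ lies outside $[\,256/(3\pi)-20,\ 12\,]$. For $h\ge3$, $\rho<P$ for every $c$.*

Two more steps are needed to settle the question about $A^\circ$.

**(8)** *If $r$ is odd and $\kappa\ge2^r$, then $P<e$.*

*Proof.* Otherwise there are $B_n$ whose greatest mean square errors tend to $P$. Their coefficients are bounded in $\ell^1$. By (1.3), $B_n$ tends in measure, and boundedly, to $\kappa^{-1}(ie^{i\theta/2})^{-r}$. By Fatou's lemma this limit has absolutely summable Fourier coefficients. It must then agree almost everywhere with a continuous periodic function. But for odd $r$ its limits at 0 and $2\pi$ are opposite and nonzero. Q.E.D.

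**(9)** *For all $h$, $c$ and $T$, we have $R(A^\circ)\ge\rho+(e-\rho)^2/(1-\rho)$.*

*Proof.* Note that $\rho\le P<1$. Write $A^\circ=I-H$, and consider the smoothers $I-xH$ for real $x$. Their biases are proportional to $x$. So for suitable constants $Z_t$ and $Z$,

$$e_t(I-xH)=1-2xH_{tt}+x^2Z_t,\qquad R(I-xH)=1-2x\alpha+x^2Z,$$

where $\alpha=T^{-1}\operatorname{tr}H$.

The first quadratic is least at $x=1$. Therefore $Z_t=H_{tt}$ and $e_t(A^\circ)=1-H_{tt}$, which gives $\alpha\le1-e$. The second quadratic is never below $\rho$, by (1), so $Z\ge\alpha^2/(1-\rho)$. Hence

$$R(A^\circ)=1-2\alpha+Z\ge\rho+\frac{(1-\rho-\alpha)^2}{1-\rho},$$

and $1-\rho-\alpha\ge e-\rho\ge0$. Q.E.D.

**Theorem 5.** *If $h=1$ and $c^2\ge2$, then $R(A^\circ)\le R_T+2/T$ for every $T$. For every other pair $h\ge0$, $c>0$,*

$$\liminf_{T\to\infty}\,\{R(A^\circ)-R_T\}>0 .$$

*Proof.* In the first case $e_t(A^\circ)=\rho$ for $1<t<T$, by (3.1), and $e_t(A^\circ)\le1$ at the two ends. So $R(A^\circ)\le\rho+2/T\le R_T+2/T$.

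In every other case $\rho<e$. This follows from (3) if $\kappa<2^r$. If $\kappa\ge2^r$, it follows from (8) for $r=1,3$ and from (7) for $r\ge4$. Now use (9) and the fact that $R_T\to\rho$. Q.E.D.

## §4. Some Numerical Comparisons.

Let $h=0$ and $c^2\ge1/2$. By Theorem 1 of [15], the interior weights of $A^\circ$ are $(a,1-2a,a)$, with $a=1/(2c^2+3)$. A function whose differences are alternately $c$ and $-c$ produces the greatest bias at all interior points at once. So $R(A^\circ)$ tends to $(2c^2+1)/(2c^2+3)$, and our Theorem 1 gives the whole of the possible gain.

| $c^2$ | $8/\pi-2$ | 1 | 2 | 4 |
|---|---|---|---|---|
| $\lim R(A^\circ)$ | 0.511 | 0.600 | 0.714 | 0.818 |
| $\rho$ | 0.363 | 0.460 | 0.595 | 0.730 |
| ratio | 0.711 | 0.766 | 0.833 | 0.892 |

Takeuchi's first example of smoothing has $c^2=1/2$, weights $(\frac14,\frac12,\frac14)$ and limiting risk $1/2$. It lies just below the threshold $8/\pi-2=0.546\ldots$, but the density proportional to (2.3) still gives a close lower bound. Put $k=1-s/2$ and $z=\frac12/(8/\pi-2)$. By (1) and the formula for $J$ in (2),

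$$\rho\ge\Big\langle\frac{zk}{1-(1-z)k}\Big\rangle\ge z\{\langle k\rangle+(1-z)\langle k^2\rangle+(1-z)^2\langle k^3\rangle\}.$$

The three means are $1-2/\pi$, $3/2-4/\pi$ and $5/2-22/(3\pi)$. In the other direction, (2.4) with $\kappa=2$ gives $\rho\le1/8+\langle k^2\rangle$. Thus

$$0.351<\rho<0.352 .$$

In this example a linear smoother can reduce the error by more than 29 per cent, but not by 30 per cent.

To illustrate Theorem 2, take $T=3$ and $c^2=2$. Then $\Gamma_{12}=\sqrt3-2$, and

$$A^*\approx\begin{pmatrix}0.731&0.197&0.072\\0.197&0.606&0.197\\0.072&0.197&0.731\end{pmatrix},\qquad R_3=\frac{10-\sqrt3}{12}\approx0.689 .$$

For comparison, $R(A^\circ)=31/42\approx0.738$.

## §5. Application to the Extrapolation of Time Series.

Suppose now that $f(t)$ is predicted linearly from $Y_1,\dots,Y_{t-1}$, for each $t=r+1,\dots,T$. In (1.1) this means that $b_{-r}=1$ and $b_j=0$ for $j>-r$. Let $e^+$, $J^+$ and $\rho^+$ be the quantities corresponding to $e$, $J$ and $\rho$ under this restriction.

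The simplest predictor is $Y_t-\Delta^rY_{t-r}$, which continues the polynomial of degree $h$ through the last $r$ observations. Its greatest mean square error is $c^2+\binom{2r}r-1$.

**Theorem 6.** *For every $h\ge0$, we have $\rho^+=e^+$ if and only if*

$$c^2\ge4^r-\binom{2r}r .$$

*In that case the simplest predictor is minimax among linear predictors for every $T$, both at each point and on the average.*

*Proof.* The admissible $B$ still form a convex set. So the proof of (1) applies, with the simplest predictor used at the first few points. It shows that $\rho^+=\max_{\mathcal U}J^+$, and that this is a lower bound for every $T$ and at every point. As before, $J^+(\mu)\le e^+$ for all $\mu$.

We now have $L(B,\mu)=\int|B|^2d\nu-1$, with $\nu$ as in (2). The Szegő–Kolmogorov formula gives

$$J^+(\mu)=\exp\langle\log(s^{2r}+c^2S)\rangle-1 .$$

Choose $\tau$ so that $\langle(\tau-s^{2r})_+\rangle=c^2$. For $x\ge0$ and $y>0$,

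$$\log(y+x)\le\log\max(y,\tau)+\{x-(\tau-y)_+\}/\tau,$$

with equality exactly when $x=(\tau-y)_+$. So, among all symmetric probability measures, $J^+$ is greatest only at the density $c^{-2}(\tau-s^{2r})_+$.

If $c^2<4^r-\binom{2r}r$, then $\tau<4^r$, and this density vanishes near $\pi$. As in (3) it is not in $\mathcal U$. Hence $\rho^+<e^+$.

Otherwise $\tau=c^2+\binom{2r}r\ge4^r$, and

$$\tau-s^{2r}=(\tau-4^r)+2\sum_{k=1}^r\binom{2r}{r+k}\{1-(-1)^k\cos k\theta\}.$$

By (4) the density is in $\mathcal U$. Thus $\rho^+=\tau-1$, which is the greatest mean square error of the simplest predictor. Q.E.D.

For $h=0,1,2,3$ the thresholds are $c^2=2,10,44,186$. So in extrapolation the two criteria have the same value at every order once $c$ is large, whereas in smoothing they can do so only for $h=1$.

## References.

1. A. Borichev, M. Sodin and B. Weiss, Spectra of stationary processes on $\mathbb Z$, arXiv:1701.03407 (2017).
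2. T. T. Cai, M. G. Low and L. H. Zhao, Trade-offs between global and local risks in nonparametric function estimation, *Bernoulli* 13 (2007).
3. D. L. Donoho, Statistical estimation and optimal recovery, *Ann. Statist.* 22 (1994).
4. J. Edmonds, Maximum matching and a polyhedron with 0,1-vertices, *J. Res. Nat. Bur. Standards* 69B (1965).
5. K. Fan, Minimax theorems, *Proc. Nat. Acad. Sci. USA* 39 (1953).
6. W. Y. Gao, Minimax linear estimation at a boundary point, arXiv:1710.06809 (2017).
7. A. Juditsky and A. Nemirovski, Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss, *Ann. Statist.* 46 (2018).
8. B. McMillan, History of a problem, *J. Soc. Indust. Appl. Math.* 3 (1955).
9. Yu. Nesterov, Semidefinite relaxation and nonconvex quadratic optimization, *Optim. Methods Softw.* 9 (1998).
10. J. Pilz, Minimax linear regression estimation with symmetric parameter restrictions, *J. Statist. Plann. Inference* 13 (1986).
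11. M. S. Pinsker, Optimal filtering of square-integrable signals in Gaussian noise, *Problems Inform. Transmission* 16 (1980).
12. J. Sacks and D. Ylvisaker, Linear estimation for approximately linear models, *Ann. Statist.* 6 (1978).
13. L. Shepp, Covariance of unit processes, *Proc. Working Conf. on Stochastic Processes*, Santa Barbara (1967).
14. P. Speckman, Spline smoothing and optimal rates of convergence in nonparametric regression models, *Ann. Statist.* 13 (1985).
15. K. Takeuchi, *Minimax Linear Predictor under Lipschitz' Type Conditions for the Regression Function*, Report IMM 363, Courant Institute (1968).
16. K. S. Vastola and H. V. Poor, Robust Wiener–Kolmogorov theory, *IEEE Trans. Inform. Theory* 30 (1984).
17. L. H. Zhao, Minimax linear estimation in a white noise problem, *Ann. Statist.* 25 (1997).
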